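\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title[Bang-Bang Controls for the Landau-Lifshitz-Bloch Equation]{Bang-Bang Time Optimal Controls for the Landau-Lifshitz-Bloch Equation: Norm Constraints, Wires and Weakly Magnetized Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

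\begin{abstract}
We study the minimal time problem for the Landau-Lifshitz-Bloch equation above the Curie temperature, on a smooth bounded domain of dimension $n\le3$. The magnetic field acts on a subset $\omega$ of the sample, and the target set is arbitrary. We prove that every time optimal field with a regular state saturates its constraint in three situations. A bound on the $L^p(\omega)$ norm, where $2\le p<\infty$, $p>n$ and $\omega$ contains a ball, is attained at almost every time, for data of any size. A pointwise bound is attained almost everywhere if $n=1$, again for data of any size. If $n=2,3$, a pointwise bound is attained almost everywhere on the set where $\gamma|m|<1/(2n)$; here $m$ is the magnetization and $\gamma$ is the ratio of precession to damping. The proofs rest on observability inequalities from the corresponding measurable sets for parabolic systems with a variable skew-symmetric coupling in the principal part. They use neither analyticity nor strong unique continuation.
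\end{abstract}
\subjclass[2020]{35K59, 35Q60, 35B60, 49J30, 93B05, 93B07}
\keywords{Landau-Lifshitz-Bloch equation, Time optimal control, Bang-bang property, Observability from measurable sets, Frequency function}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Bloch (LLB) equation describes a ferromagnet at temperatures so high that the length of the magnetization is no longer conserved. It is a standard model for heat-assisted magnetic recording, in which a write head of limited strength has to change the magnetic state as fast as possible. A basic question is whether the fastest protocol must use the full strength of the head everywhere and at all times.

Let $\Omega\subset\R^n$, $n=1,2,3$, be a smooth, bounded, connected open set with outward normal $\eta$. Above the Curie temperature, the normalized magnetization $m(x,t)\in\R^3$ in an applied field $u(x,t)\in\R^3$ satisfies (see \cite{Le,PS})
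\begin{equation}\label{LLB}
\begin{cases}
m_t-\Delta m=\gamma\, m\times\Delta m+\gamma\, m\times u-(1+|m|^2)\,m+u&\text{in }\Omega\times(0,T),\\
\partial m/\partial\eta=0&\text{on }\partial\Omega\times(0,T).
\end{cases}
\end{equation}
Here $\gamma>0$ is the ratio of the precession and damping constants. It equals $1$ in \cite{PS}.

\smallskip
\noindent\textbf{Time Optimal Control Problem.}
Fix a measurable set $\omega\subset\Omega$ of positive measure, a number $K>0$, and an exponent $p\in[2,\infty]$ with $p>n$. The admissible fields are
\[
\Uad:=\big\{u\ :\ u(\cdot,t)=0\text{ outside }\omega\ \text{ and }\ \|u(t)\|_{L^p(\omega)}\le K\ \text{ for a.e. }t\big\}.
\]
For $p=\infty$ this is the pointwise constraint $|u(x,t)|\le K$. Given $m_0\in L^2(\Omega)$ and any target set $\mathcal T\subset L^2(\Omega)$, we consider
\[
\text{(TOCP)}\qquad
\begin{cases}
\text{minimize }T\text{ over the triples }(T,u,m)\text{ such that }u\in\Uad,\\
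m\text{ is a regular solution of \eqref{LLB}},\quad m(0)=m_0,\quad m(T)\in\mathcal T.
\end{cases}
\]
Regular solutions are defined in Section \ref{S2}. The target may be a tube $\{\|m-m_\Omega\|_{L^2(\Omega)}\le\delta\}$, as in \cite{PS}, or a single state.

Time optimal control of \eqref{LLB} was introduced by Patnaik and Sakthivel \cite{PS}, following their work \cite{PS2} on control by coils. For a cost that penalizes both the hitting time and the field, they obtained existence and, under a transversality assumption, first- and second-order conditions. They close by proposing to examine the bang-bang behaviour of the controls. For the Landau-Lifshitz-Gilbert model, minimal switching times of a single spin are studied in \cite{CCFP}, and local exact controllability in \cite{JT}.

The bang-bang property of parabolic problems goes back to Fattorini \cite{F}. It follows from null controllability with controls supported in measurable sets \cite{W}. The required observability inequalities were proved for heat equations in \cite{PW,AEWZ}, with an application to semilinear equations in \cite{PWZ}, and for analytic coefficients in \cite{EMZ}. Strongly coupled systems with a constant diffusion matrix were treated recently by Fu, Wang, Yu and Zhu \cite{FWYZ} and by Chen and Le Balc'h \cite{CL}, who observe only some components. For the complex Ginzburg-Landau equation, null controllability from open sets is proved in \cite{RZ} and from measurable sets in \cite{XZ}. Duan, Liu and Zhang \cite{DLZ} prove quantitative unique continuation for its linear version by logarithmic convexity.

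To our knowledge, none of these results applies to \eqref{LLB}. Its adjoint has the principal part $\partial_t+(I+J(x,t))\Delta$, where $J\xi=\gamma\,\xi\times m$. This matrix is not symmetric, varies in space and time, and has limited regularity because the field is only measurable. The usual route to measurable sets for non-analytic coefficients passes through doubling inequalities and strong unique continuation. For non-real principal parts the latter can fail, as Alinhac \cite{Al} showed for elliptic operators.

\smallskip
\noindent\textbf{Main Contributions of the Paper.}
For every minimizer of (TOCP), whatever the target and with no transversality assumption, we prove the following.
\begin{enumerate}[(i)]
\item If $\omega$ contains a ball, the $L^p$ constraint is active at almost every time. No smallness is needed.
\item If $n=1$, the pointwise constraint is active almost everywhere. No smallness is needed.
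\item If $n=2,3$, the pointwise constraint is active almost everywhere on $\{\gamma|m|<1/(2n)\}$.
\end{enumerate}
We also prove local exact controllability to regular trajectories from the corresponding measurable sets. We do not know whether the restriction in (iii) can be removed.

For (i) we use a Gaussian frequency function in the manner of Poon \cite{Po}, and the commutator form of logarithmic convexity \cite{EKPV,Ph,DLZ}. Our frequency may grow like a power at small scales, but the exponent is less than one for every size of $J$. Parts (ii) and (iii) need new arguments. For (iii), an uncertainty inequality shows that the frequency can grow only where the weighted solution is more spread out than the Gaussian. The excess spread is an exact divergence with respect to the centre of the Gaussian, so the frequency decays on average. This is a differential counterpart of the observation of Logunov and Malinnikova \cite{LM} that the doubling index drops on most subcubes. For (ii), we run an Alexandrov-Bakelman-Pucci argument on $\log|w|$, where $w$ is the adjoint state, with a Fourier non-concentration estimate in place of the maximum principle. It borrows the tilted weights of Wolff \cite{Wo} and the singular test functions of Imbert and Silvestre \cite{IS}.

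Section \ref{S2} states the results and collects the inequalities we need. Section \ref{S3} studies the frequency function. Measurable sets are treated in Section \ref{S4} for $n=2,3$ and in Section \ref{S5} for $n=1$. The main theorems are proved in Section \ref{S6}. The existence of minimizers is discussed in the Appendix.

\section{Main Results and Inequalities}\label{S2}

\subsection{Main Results}
If $p<\infty$, put $\bar p=p$ and fix $q<\infty$ with $n/\bar p+2/q<1$. If $p=\infty$, put $\bar p=q=6$. A subscript $N$ indicates the Neumann condition. For a bounded interval $I$, let
\[
\M(I):=W^{1,q}(I;L^{\bar p}(\Omega))\cap L^q(I;W^{2,\bar p}_N(\Omega)),\qquad
\mathcal Y:=\big(L^{\bar p}(\Omega),W^{2,\bar p}_N(\Omega)\big)_{1-1/q,\,q}.
\]
Then $\M(I)\hookrightarrow C(\bar I;\mathcal Y)$, and the embedding
\begin{equation}\label{EMB}
\M(I)\hookrightarrow C(\bar I;C^1(\bar\Omega))\cap C^{1/2}(\bar I;C(\bar\Omega))
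\end{equation}
is compact. A \textbf{regular solution} is a function $m\in C([0,T];L^2(\Omega))$ that belongs to $\M(t,T)$ for every $t\in(0,T)$ and satisfies \eqref{LLB} almost everywhere.

\begin{Thm}[Bang-Bang Property]\label{T-BB}
Let $(\widetilde T,\widetilde u,\widetilde m)$ be a minimizer of \textup{(TOCP)}.
\begin{enumerate}[(i)]
\item If $p<\infty$ and $\omega$ contains a ball, then $\|\widetilde u(t)\|_{L^p(\omega)}=K$ for a.e. $t\in(0,\widetilde T)$. If $p=\infty$, then $\|\widetilde u(t)\|_{L^\infty(B)}=K$ for every ball $B\subset\omega$ and a.e. $t\in(0,\widetilde T)$.
\item If $p=\infty$ and $n=1$, then $|\widetilde u|=K$ a.e. in $\omega\times(0,\widetilde T)$.
\item If $p=\infty$ and $n=2,3$, then $|\widetilde u(x,t)|=K$ for a.e. $(x,t)\in\omega\times(0,\widetilde T)$ such that $\gamma|\widetilde m(x,t)|<1/(2n)$.
\end{enumerate}
\end{Thm}

\begin{Rem}\label{R-MP}
Let $p=\infty$ and $M_0:=\max\{\|m_0\|_{L^\infty(\Omega)},K\}$. Testing \eqref{LLB} with $(|m|-M_0)_+\,m/|m|$ gives $|m|\le M_0$. Hence, in (iii), $|\widetilde u|=K$ a.e. in all of $\omega\times(0,\widetilde T)$ if $\gamma M_0<1/(2n)$.
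\end{Rem}

The next result provides minimizers in the situations of (ii) and Remark \ref{R-MP}.

\begin{Pro}[Existence of Optimal Control]\label{P-EX}
Let $p=\infty$ and $m_0\in W^{2,6}_N(\Omega)$. If $n=3$, assume $\gamma M_0<1$. If $\mathcal T$ is closed in $L^2(\Omega)$ and some triple satisfies the constraints of \textup{(TOCP)}, then \textup{(TOCP)} has a minimizer. Such a triple exists whenever $0\in\mathcal T$.
\end{Pro}

Theorem \ref{T-BB} is a consequence of a controllability result.

\begin{Thm}[Local Exact Controllability]\label{T-C}
Let $m\in\M(t_1,t_2)$ solve \eqref{LLB} with a field $u\in L^\infty(t_1,t_2;L^{\bar p}(\Omega))$. Let $E\subset\Omega\times(t_1,t_2)$ have positive measure, and assume one of the following:
\begin{enumerate}[(E1)]
\item $E=B\times\Theta$, where $B$ is a ball and $\Theta$ is measurable;
\item $n=1$;
\item $n=2,3$ and $\gamma|m|<1/(2n)$ on $E$.
\end{enumerate}
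Then there are $\delta,C>0$ with the following property. If $\|z_0\|_{\mathcal Y}\le\delta$, there are $h$ with $|h|\le C\|z_0\|_{L^2(\Omega)}\mathbf 1_E$ and a solution $\widehat m\in\M(t_1,t_2)$ of \eqref{LLB} with the field $u+h$, such that $\widehat m(t_1)=m(t_1)+z_0$ and $\widehat m(t_2)=m(t_2)$.
\end{Thm}

The core of the paper is linear. Let $J(x,t)$ be a real skew-symmetric $3\times3$ matrix, with operator norm $|J|$, and let $V\ge0$. Assume that, for some $L\ge1$,
\begin{equation}\label{COEF}
|J|\le L,\qquad |J(x,t)-J(x',t')|\le L\big(|x-x'|+|t-t'|^{1/2}\big),\qquad \|V(t)\|_{L^{\bar p}(\Omega)}\le L .
\end{equation}
We consider functions $w\in H^1(t_1,t_2;L^2(\Omega))\cap L^2(t_1,t_2;H^2_N(\Omega))$ such that
\begin{equation}\label{ADJ}
|w_t+(I+J)\Delta w|\le L|\nabla w|+V|w|\qquad\text{a.e. in }\Omega\times(t_1,t_2).
\end{equation}

\begin{Thm}[Observability]\label{T-O}
Let $E\subset\Omega\times(t_1,t_2)$ have positive measure. Assume \textup{(E1)}, or \textup{(E2)}, or
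\begin{itemize}
\item[(E3$'$)] $n=2,3$ and $|J|\le1/(2n)$ on an open set $O$ with $E\subset O\subset\Omega\times(t_1,t_2)$.
\end{itemize}
Then, under \eqref{COEF}, every solution of \eqref{ADJ} satisfies
\begin{equation}\label{OBS}
\|w(t_1)\|_{L^2(\Omega)}\le C\int_E|w|\,dx\,dt,
\end{equation}
where $C$ depends only on $\Omega,t_1,t_2,L,\bar p,E$ and, in the last case, $O$.
\end{Thm}

\subsection{Inequalities}
Write $A(m)\xi:=\xi+\gamma\,m\times\xi$. This matrix is normal, with eigenvalues $1$ and $1\pm i\gamma|m|$. So $-A(m)\Delta$ is normally elliptic, and diagonalizing shows that the Neumann condition satisfies the Lopatinskii-Shapiro condition. Maximal regularity therefore takes the following form.

\begin{Lem}[see \cite{DHP,PrS}]\label{L-MR}
Let $\bar m\in C(\bar\Omega\times[t_1,t_2])$. Then $z\mapsto(z_t-A(\bar m)\Delta z,\,z(t_1))$ is an isomorphism from $\M(t_1,t_2)$ onto $L^q(t_1,t_2;L^{\bar p}(\Omega))\times\mathcal Y$.
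\end{Lem}

Since $\bar p>n$ and $\bar p\ge2$, we have $\|V(t)f\|_{L^2}\le C\|f\|_{H^1}$. Thus the potential can always be estimated like a first-order term. Multiply the expression inside the modulus in \eqref{ADJ} by $w$ and by $\Delta w$, and use that $J$ is skew and Lipschitz in $x$. The usual energy argument gives
\begin{equation}\label{EN}
\|w(t)\|_{L^2(\Omega)}+(t'-t)^{1/2}\|w(t)\|_{H^1(\Omega)}\le C\|w(t')\|_{L^2(\Omega)},\qquad t_1\le t<t'\le t_2 .
\end{equation}

For compactly supported $v\in H^2(\R^n)$, with variable $z$, we write $\|v\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the real inner product of $L^2(\R^n)$. We put
\[
\|v\|_k^2:=\sum_{|\alpha|+|\alpha'|\le k}\|z^\alpha\partial^{\alpha'}v\|^2,\qquad\text{so that}\quad \|v\|_1^2\le C\|v\|\,\|v\|_2 .
\]
The next lemma allows us to freeze Lipschitz coefficients in a commutator.

\begin{Lem}\label{L-IBP}
Let $\Pi,\Pi'$ be among the operators $\partial_i\partial_j$, $z_iz_j$, $z_i\partial_j+\frac12\delta_{ij}$, with adjoints $\epsilon\Pi$ and $\epsilon'\Pi'$, where $\epsilon,\epsilon'\in\{\pm1\}$. Let $M$ be a Lipschitz matrix function on a ball containing the support of $v$, with $M^T=-\epsilon\epsilon'M$. Then
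\[
|\langle\Pi v,M\Pi'v\rangle|\le C\big(\|M\|_{L^\infty}\|v\|_1^2+\|\nabla M\|_{L^\infty}\|v\|_1\|v\|_2\big).
\]
\end{Lem}

\begin{proof}
Write $\equiv$ for equality up to terms bounded by the right-hand side. Up to additive constants, $\Pi=Z_1Z_2$ and $\Pi'=Z_3Z_4$, where each $Z_k$ is some $z_i$ or $\partial_i$ and $Z_k^*=\epsilon_kZ_k$. These constants, and the constants $[Z_k,Z_l]$, give terms $\equiv0$ after one integration by parts. Integrating by parts twice,
\[
\langle Z_1Z_2v,MZ_3Z_4v\rangle\equiv\epsilon_1\langle Z_2v,MZ_3Z_1Z_4v\rangle\equiv\epsilon_1\epsilon_3\langle Z_3Z_2v,MZ_1Z_4v\rangle
\]
for smooth $v$. Exchanging $Z_2$ and $Z_4$ in the same way, we get
$\langle\Pi v,M\Pi'v\rangle\equiv\epsilon\epsilon'\langle\Pi'v,M\Pi v\rangle=-\langle\Pi v,M\Pi'v\rangle$. The general case follows by density.
\end{proof}

Fix $b\ge0$ and $a>1+b^2$, and put
\[
\kappa:=\frac1{2a},\qquad P:=\kappa z,\qquad \mathcal E:=2P\cdot\nabla+n\kappa,\qquad \vartheta:=1-\frac{a-1-b^2}{a^2}\in(0,1).
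\]
For a constant skew matrix $J_0$ with $|J_0|\le b$, define a symmetric and a skew-symmetric operator by
\[
S_0:=-\Delta+(a-1)|P|^2-J_0\mathcal E,\qquad \A_0:=-J_0(\Delta+|P|^2)+\big(\tfrac a2-1\big)\mathcal E,
\]
and let $\mathcal C_0(v):=2\langle S_0v,\A_0v\rangle$. The space $\R^3$ splits orthogonally into a line and a plane. On each of them $J_0$ acts as multiplication by a number $i\beta$ with $0\le\beta\le b$, where $\beta=0$ on the line. We call the two resulting parts of $v$ its \emph{components}. The operators above preserve this splitting.

\begin{Lem}\label{L-COM}
The quadratic form $\mathcal C_0$ is bounded with respect to $\|\cdot\|_1$, and
\begin{equation}\label{COER}
\|v\|_1^2\le C\langle S_0v,v\rangle,\qquad \|v\|_2\le C\|S_0v\|,\qquad \mathcal C_0(v)\ge(1-2\vartheta)\langle S_0v,v\rangle .
\end{equation}
For a component $\varphi$, put $d=a-1-\beta^2$, $k=\|(\nabla+i\beta P)\varphi\|$ and $l=\sqrt d\,\|P\varphi\|$. Then
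\begin{equation}\label{COMS}
\langle S_0\varphi,\varphi\rangle=k^2+l^2,\qquad
\mathcal C_0(\varphi)\ge-(k^2+l^2)+\frac2a\Big(l^2+(\sqrt d\,k-\beta l)^2\Big).
\end{equation}
\end{Lem}

\begin{proof}
Put $\mathcal K=\nabla+i\beta P$ and $\mathcal Q=dP-i\beta\mathcal K=(a-1)P-i\beta\nabla$. Then $S_0=\mathcal K^*\mathcal K+d|P|^2$. Multiplication by $e^{i\beta\kappa|z|^2/2}$ turns $\mathcal K$ into $\nabla$ and $S_0$ into the harmonic oscillator $-\Delta+d|P|^2$. This gives the first two estimates in \eqref{COER}. From
\[
[\Delta,\mathcal E]=\tfrac2a\Delta,\qquad[|P|^2,\mathcal E]=-\tfrac2a|P|^2,\qquad[\Delta,|P|^2]=\tfrac1a\mathcal E,
\]
we obtain
\[
[S_0,\A_0]=i\beta\mathcal E+\tfrac{2\beta^2}a(\Delta-|P|^2)-\tfrac{a-2}a\big(\Delta+(a-1)|P|^2\big)=S_0-\tfrac2a(\mathcal K^*\mathcal K+\mathcal Q^*\mathcal Q).
\]
In particular $\mathcal C_0$ is bounded. Now \eqref{COMS} follows from $\|\mathcal Q\varphi\|\le\sqrt d\,l+\beta k$ and the identity
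\[
k^2+(\sqrt d\,l+\beta k)^2=a(k^2+l^2)-l^2-(\sqrt d\,k-\beta l)^2 .
\]
The form $l^2+(\sqrt d\,k-\beta l)^2$ has trace $a$ and determinant $d$, so it is at least $\frac da(k^2+l^2)$. This gives the last estimate in \eqref{COER}.
\end{proof}

\section{Frequency Function and Propagation of Smallness}\label{S3}

\begin{Def}
Let $\lambda\ge1$. A solution $w$ of \eqref{ADJ} is \emph{$\lambda$-normalized at time $t$} if it is defined on $[t,t+1/\lambda]$, satisfies $\|w\|_{H^1(\Omega)}\le1$ on that interval, and $\|w(t)\|_{L^2(\Omega)}\ge e^{-\lambda}$.
\end{Def}

This property is preserved when $\lambda$ increases. In what follows, constants never depend on $w$ or $\lambda$. They depend on $J$ and $V$ only through the stated bounds.

\begin{Pro}\label{P-A}
For every ball $B\subset\Omega$ there is $C_B$ such that $\|w(t)\|_{L^2(B)}\ge e^{-C_B\lambda}$ whenever $w$ is $\lambda$-normalized at $t$.
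\end{Pro}

\subsection{Localization}
Let $x_0\in\bar\Omega$. Away from $\partial\Omega$ we use Euclidean coordinates $y$ centred at $x_0$. Near $\partial\Omega$ we use boundary normal coordinates and reflect $w$, $J$, $V$ and the metric evenly. The metric has no mixed normal-tangential entries, and the Neumann condition keeps $w$ in $H^2$. After an affine change of coordinates, in both cases
\begin{equation}\label{LOC}
|w_t+(I+J)g^{ij}\partial_i\partial_jw|\le C|\nabla w|+V|w|\qquad\text{for }y\in B_{4R},
\end{equation}
where $g(y)$ is symmetric and Lipschitz and $g(0)=I$. The radius $R$ is small, and all bounds are uniform in $x_0$. Dividing $w$ by a constant, we keep $\|w\|_{H^1(B_{4R})}\le1$. In this section, constants without a subscript $R$ do not depend on $R$ until $R$ has been fixed.

We translate time, call the new time $\sigma$, and let the time $t$ of interest be $\sigma=\sigma'$. The small number $\sigma'>0$ will be chosen later. Put $J_*(y):=J(y,\sigma')$, so that $|J-J_*|\le L\sqrt\sigma$ for $\sigma\ge\sigma'$. Let $b$ be a bound for $|J_*|$ on $B_{4R}$, and let $a>1+b^2$.

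Let $W=\chi w$, where $0\le\chi\le1$ is smooth, equals $1$ on $B_{3R}$ and is supported in $B_{4R}$. For a centre $x\in B_R$ and $\sigma=e^s\ge\sigma'$, set
\[
v(z,s):=\sigma^{n/4}e^{-\kappa|z|^2/2}\,W(x+\sqrt\sigma z,\sigma).
\]
Coefficients are evaluated at $y=x+\sqrt\sigma z$. Their $z$-gradients are therefore $O(\sqrt\sigma)$. Let $S$ be the symmetric operator with quadratic form
\begin{equation}\label{FORM}
\langle Sv,v\rangle=\int\Big(g^{ij}\partial_iv\cdot\partial_jv+\big(a|P|^2-g^{ij}P_iP_j\big)|v|^2-2g^{ij}P_i\,(J_*\partial_jv)\cdot v\Big)dz .
\end{equation}
We define the mass $H$, the frequency $N$ and the defect $D$, all functions of $(x,\sigma)$, by
\[
H:=\|v\|^2=\int e^{-\kappa|y-x|^2/\sigma}|W|^2dy\le1,\qquad N:=\frac{\langle Sv,v\rangle}H,\qquad D:=\frac{\|(S-N)v\|}{\|v\|}.
\]
Let $J_0$ be any value of $J_*$ on $B_{4R}$. For $\sigma\le R^2$, the coefficients of $S-S_0$ are $O(R)$. For small $R$, \eqref{COER} therefore gives
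\begin{equation}\label{EQV}
C^{-1}NH\le\|v\|_1^2\le CNH,\qquad N\ge C^{-1},\qquad \|v\|_2\le C(N+D)\|v\| .
\end{equation}

\subsection{Growth of the Frequency}

\begin{Lem}\label{L-F}
For every sufficiently small $R$ there is $\sigma_R\in(0,R^2]$ with the following property. At almost every $\sigma\le\sigma_R$ with $H\ge e^{-\kappa R^2/\sigma}$, we have
\begin{equation}\label{F1}
N\le\partial_s\log H\le3N .
\end{equation}
If in addition $\sigma N\le R^2$, then for every choice of $J_0$ as above,
\begin{gather}
\partial_sN\ge2D^2+\mathcal C_0(v)/H-CR(N+D^2),\label{F2}\\
\partial_sN\ge D^2-\vartheta N.\label{F3}
\end{gather}
\end{Lem}

\begin{proof}
Put $\Delta_g=g^{ij}\partial_i\partial_j$, $X_g=g^{ij}P_iP_j$, $\mathcal E_g=g^{ij}(2P_i\partial_j+\kappa\delta_{ij})$, and
\[
S':=-\Delta_g-X_g+a|P|^2-J_*\mathcal E_g,\qquad \A:=-J_*(\Delta_g+X_g)-\mathcal E_g+\tfrac a2\mathcal E .
\]
The change of variables turns $\sigma(\partial_\sigma+(I+J_*)g^{ij}\partial_i\partial_j)$ into $\partial_s-S'-\A$. Hence $v_s=Sv+\A v+\mathcal R$, where $\mathcal R$ consists of three kinds of terms.
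\begin{itemize}
\item The term $(S'-S)v$ and the right-hand side of \eqref{LOC} contribute $O(\sqrt\sigma\|v\|_1)$ in $L^2$.
\item In the term $(J_*-J)(\Delta_g+X_g+\mathcal E_g)v$, both $J_*-J$ and its $z$-gradient are $O(\sqrt\sigma)$.
\item The terms with derivatives of $\chi$ are supported in $|y-x|\ge2R$. Their norm is at most $C_Re^{-2\kappa R^2/\sigma}\le\sqrt\sigma\|v\|$, if $\sigma_R$ is small.
\end{itemize}
With one integration by parts, and since $J_*$ is skew, we get
\begin{equation}\label{REM}
\|\mathcal R\|\le C\sqrt\sigma\|v\|_2,\qquad|\langle\mathcal R,v\rangle|+|\langle\A v,v\rangle|\le C\sqrt\sigma\|v\|_1^2,\qquad|\langle\A v,v\rangle|\le C\sqrt\sigma\|v\|\,\|v\|_1 .
\end{equation}
Thus $\partial_s\log H=2N+O(\sqrt\sigma N)$, which gives \eqref{F1}.

The coefficients $g$ and $J_*$ in \eqref{FORM} have $s$-derivatives $O(\sqrt\sigma|z|)=O(R)$ on the support of $v$. Hence $N$ is locally absolutely continuous in $s$, and
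\[
H\partial_sN=2\|(S-N)v\|^2+2\langle Sv,\A v\rangle-2N\langle v,\A v\rangle+2\langle(S-N)v,\mathcal R\rangle+O(R\|v\|_1^2).
\]
Write $S'=\sum F_\Pi\Pi$ and $\A=\sum G_{\Pi'}\Pi'$ in terms of the operators of Lemma \ref{L-IBP}. Every coefficient is a scalar multiple of $I$ or of $J_*$, so the coefficients commute. Moreover $F_\Pi^T=\epsilon F_\Pi$ and $G_{\Pi'}^T=-\epsilon'G_{\Pi'}$. Therefore $M=F_\Pi^TG_{\Pi'}$ satisfies $M^T=-\epsilon\epsilon'M$. So does the constant matrix $M^0$ obtained from $g=I$ and $J_*=J_0$. Lemma \ref{L-IBP}, applied to $M-M^0$, gives
\[
2\langle Sv,\A v\rangle=\mathcal C_0(v)+O\big(R\|v\|_1^2+\sqrt\sigma\|v\|_1\|v\|_2\big).
\]
By \eqref{EQV} and \eqref{REM}, the sum of all error terms, divided by $H$, is at most
\[
CRN+C\sqrt\sigma\,(\sqrt N+D)(N+D)\le CR(N+D^2),
\]
because $\sigma N\le R^2$ and $\sigma\le R^2$. This is \eqref{F2}. Finally, \eqref{F3} follows from \eqref{COER} for small $R$, since $\langle S_0v,v\rangle=(1+O(R))NH$ and $1-2\vartheta>-\vartheta$.
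\end{proof}

\begin{Lem}\label{L-G}
Fix $R$ as in Lemma \ref{L-F}. There are $r_0\in(0,R)$ and $c_1>0$ with the following property. Let $\lambda\ge1$, $\sigma_0:=c_1/\lambda$ and $0<\sigma'\le\sigma_0$. Suppose that $\|w\|_{H^1(B_{4R})}\le1$ on $[\sigma',\sigma'+1/\lambda]$ and $\|w(\sigma')\|_{L^2(B_{r_0})}\ge e^{-\lambda}$. Then, for $x\in B_{r_0}$ and $\sigma\in[\sigma',\sigma_0]$, all hypotheses of Lemma \ref{L-F} hold, and
\begin{equation}\label{GR}
\sigma N\le R^2(\sigma/\sigma_0)^{1-\vartheta},\qquad-\sigma\log H\le C(\sigma/\sigma_0)^{1-\vartheta}.
\end{equation}
\end{Lem}

\begin{proof}
For $\tau\ge1$, multiply the equation for $W$ by $e^{-2\tau|y|}W$ and apply Gronwall's inequality. This gives
\[
\|e^{-\tau|y|}W(\sigma')\|_{L^2}\le e^{C_1\tau^2\sigma}\big(\|e^{-\tau|y|}W(\sigma)\|_{L^2}+C_Re^{-3\tau R}\big).
\]
Put $k_0=C_1+3$ and $C_0=\kappa(k_0+1)^2+2k_0$. Choose $r_0$ with $k_0r_0\le R$ and $C_0r_0^2\le\min\{\kappa,\frac13\}R^2$. For $\sigma'\le\sigma\le e\sigma_0$, take $\tau=r_0/\sigma$. If $c_1$ is small, then $\sigma\le\sigma_R$, $\tau\ge1$, and $\tau r_0\ge\lambda$. Hence
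\[
e^{-2\tau r_0}\le e^{C_1\tau r_0}\big(\|W(\sigma)\|_{L^2(B_{k_0r_0})}+C_Re^{-k_0\tau r_0}\big).
\]
Decreasing $c_1$ makes $\tau r_0$ so large that $\|W(\sigma)\|_{L^2(B_{k_0r_0})}\ge e^{-k_0\tau r_0}$. Consequently
\[
H\ge e^{-C_0r_0^2/\sigma}\ge e^{-\kappa R^2/\sigma}\qquad\text{for }x\in B_{r_0},\ \sigma'\le\sigma\le e\sigma_0 .
\]
Since $H\le1$, integration of \eqref{F1} yields $\sigma_*\in[\sigma_0,e\sigma_0]$ with $N(x,\sigma_*)\le C_0r_0^2/\sigma_0$. Thus $\sigma_*N(x,\sigma_*)<R^2$. By \eqref{F3}, $\sigma^\vartheta N$ is nondecreasing as long as $\sigma N\le R^2$. By continuity, both properties hold on all of $[\sigma',\sigma_*]$. This gives the first bound in \eqref{GR}. The second follows by integrating \eqref{F1} from $\sigma$ to $\sigma_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-A}]
Take $b=L$ and $a=2+L^2$. Let $r>0$, and apply Lemma \ref{L-G} with $x=0$ and $\sigma=\sigma'=\varepsilon\sigma_0$. We find
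\[
\exp(-C\varepsilon^{1-\vartheta}/\sigma')\le H\le\|w(\sigma')\|^2_{L^2(B_r)}+\exp(-\kappa r^2/\sigma').
\]
For $\varepsilon$ small in terms of $r$, the last term is at most half of the left-hand side.

In the original coordinates, this yields a radius $r_1>0$ with the following property. For all $x_0\in\bar\Omega$, $r>0$ and $\lambda'\ge\lambda$, a lower bound $e^{-\lambda'}$ for the $L^2$ norm of $w(t)$ on $\Omega\cap B_{r_1}(x_0)$ implies the lower bound $e^{-C_r\lambda'}$ on $\Omega\cap B_r(x_0)$. Cover $\bar\Omega$ by finitely many balls of radius $r_1$ with centres in $\Omega$. On one of them the norm is at least $e^{-C\lambda}$. Join its centre to the centre of $B$ by a chain of points of $\Omega$ with steps at most $r_1/2$, and apply the property along the chain.
\end{proof}

\section{Measurable Sets in Dimensions Two and Three}\label{S4}

\begin{Pro}\label{P-B}
Let $n=2,3$ and $B_{2r_*}(x_*)\subset\Omega$. There are $c_0,r_0>0$ such that, for every ball $B$ with centre in $B_{r_*}(x_*)$ and radius at most $r_0$, there is $C_B$ with the following property. If $w$ is $\lambda$-normalized at $t$ and $|J(\cdot,t)|\le1/(2n)$ on $B_{2r_*}(x_*)$, then
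\[
\big|\{x\in B:\ |w(x,t)|\ge e^{-C_B\lambda}\}\big|\ge c_0|B| .
\]
\end{Pro}

It is essential that $c_0$ depends neither on $\lambda$ nor on $B$. We use the setting of Section \ref{S3} in Euclidean coordinates, with $4R\le r_*$ and
\begin{equation}\label{PAR}
g=I,\qquad b=\frac1{2n},\qquad a=2-\frac1n,\qquad\mu:=\frac1{n^2a^2}\Big(1-\frac1{4n}\Big).
\end{equation}
Note that $a>1+b^2$ and $\mu na<1/(na)$. We start with an uncertainty inequality.

\begin{Lem}\label{L-U}
Assume \eqref{PAR}. Let $\rho\ge1$, $N\ge1$ and $\bar z\in\R^n$ be arbitrary, and let $\varphi\in H^2(\R^n)$ be supported in $\bar B_{2\rho}(\bar z)$. Then
\[
2\|(S_0-N)\varphi\|^2+\mathcal C_0(\varphi)+\mu N\big\||z-\bar z|\varphi\big\|^2\ge\Big(\frac N{na}-C_\rho N^{7/8}\Big)\|\varphi\|^2 .
\]
\end{Lem}

\begin{proof}
It suffices to consider one component, with $\|\varphi\|=1$. We use the notation of Lemma \ref{L-COM}, and put $D_0=\|(S_0-N)\varphi\|$ and $\varsigma_0=\||z-\bar z|\varphi\|$. Then $|k^2+l^2-N|\le D_0$ and $\mathcal C_0(\varphi)\ge-N-D_0$. The claim is clear if $D_0\ge2\sqrt N$, so assume $D_0\le2\sqrt N$.

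Since $d=1-\frac1n-\beta^2$ and $\beta\le\frac1{2n}$,
\[
(1-d)^2+4\beta^2d=\frac1{n^2}+\Big(4-\frac2n\Big)\beta^2-3\beta^4\le2a^2\mu .
\]
We also have $\frac2a-1=\frac1{na}$. So \eqref{COMS} and the Cauchy-Schwarz inequality give
\begin{equation}\label{U1}
\mathcal C_0(\varphi)\ge\frac{k^2+l^2}{na}-\frac{2k}a\Big((1-d)k+2\beta\sqrt d\,l\Big)\ge\frac N{na}-2\sqrt{2\mu N}\,k-C\sqrt N .
\end{equation}

It remains to bound $k$. After multiplication by $e^{i\beta\kappa|z|^2/2}$, we have $k=\|\nabla\varphi\|$ and $S_0=-\Delta+U$ with $U=d|P|^2$. The mean of $U$ with respect to $|\varphi|^2$ is $l^2\le3N$. Hence $|\nabla U|+|U-l^2|\le C_\rho\sqrt N$ on $B_{2\rho}(\bar z)$, and therefore $\|(\Delta+k^2)\varphi\|\le C_\rho\sqrt N$. Testing with $|z-\bar z|^2\varphi$ gives
\[
\big\||z-\bar z|\nabla\varphi\big\|^2\le k^2\varsigma_0^2+C_\rho\sqrt N .
\]
The virial identity reads
\[
\Big\langle(S_0-N)\varphi,\ (z-\bar z)\cdot\nabla\varphi+\frac n2\varphi\Big\rangle=k^2-\frac12\int(z-\bar z)\cdot\nabla U\,|\varphi|^2dz .
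\]
Thus $k^2\le D_0k\varsigma_0+C_\rho N^{3/4}$, and so $k\le D_0\varsigma_0+C_\rho N^{3/8}$. Insert this in \eqref{U1} and use $2\sqrt{2\mu N}\,D_0\varsigma_0\le2D_0^2+\mu N\varsigma_0^2$.
\end{proof}

We return to $v$, and introduce its mean position and its spread:
\[
\bar z(x,\sigma):=\frac1H\int z|v|^2dz,\qquad\varsigma^2(x,\sigma):=\frac1H\int|z-\bar z|^2|v|^2dz .
\]

\begin{Lem}\label{L-D}
Assume \eqref{PAR}. If $R$ is small enough, then under all hypotheses of Lemma \ref{L-F},
\begin{equation}\label{DI}
\partial_sN+\mu N(\varsigma^2-na)\ge c\,(N+D^2+N\varsigma^2)-C .
\end{equation}
\end{Lem}

\begin{proof}
Normalize $\|v\|=1$ at the point considered. By \eqref{F3}, the left-hand side of \eqref{DI} is at least $\mu(D^2+N\varsigma^2)-2N$. We may therefore assume that $N\ge1$ and $D^2+N\varsigma^2\le6N/\mu$. Then $\|v\|_2\le CN$.

Let $1\le\rho\le1/R$ and $\varphi=\psi((z-\bar z)/\rho)\,v$, where $0\le\psi\le1$ is a fixed cutoff that equals $1$ on $B_1$ and is supported in $B_2$. Since $\varsigma\le C$, we have $\|v-\varphi\|\le C/\rho$. Interpolation gives $\|v-\varphi\|_1^2\le CN/\rho$. Choose $J_0=J_*(x+\sqrt\sigma\bar z)$. Then
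\[
|\mathcal C_0(v)-\mathcal C_0(\varphi)|\le CN\rho^{-1/2}.
\]
On the support of $\varphi$ we have $|J_*-J_0|\le C\rho\sqrt\sigma$. Using $\sigma N\le R^2$, we find
\[
\|(S_0-N)\varphi\|\le\|(S-N)\varphi\|+C\rho\sqrt\sigma N\le D+C(\rho^{-1}+\rho R)\sqrt N .
\]
By \eqref{F2} and Lemma \ref{L-U}, the left-hand side of \eqref{DI} is at least
\[
\Big(\frac1{na}-\mu na-C\rho^{-1/2}-C\rho R\Big)N-C_\rho N^{7/8}.
\]
Choose first $\rho$ large and then $R$ small. The last expression is then at least $cN-C$, which suffices because $D^2+N\varsigma^2\le6N/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-B}]
Fix $R$ as in Lemma \ref{L-D}, and let $r_0$ be given by Lemma \ref{L-G}. Put the origin at the centre of $B=B_r$. By Proposition \ref{P-A}, applied to finitely many balls, Lemma \ref{L-G} applies after $\lambda$ is multiplied by a constant. In this proof, only constants with a subscript $r$ depend on $r$.

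\step{I} A differential inequality in divergence form.

At fixed $y$, the operator $\sqrt\sigma\,\partial_{x_i}$ multiplies the weight $e^{-\kappa|y-x|^2/(2\sigma)}$ by $\kappa z_i$ and maps $z_j$ to $-\delta_{ij}$. It does not act on $J_*(y)$. Hence
\begin{equation}\label{DIV}
a\sqrt\sigma\,\dv_x\bar z=\varsigma^2-na,
\end{equation}
and, by \eqref{FORM} and $\langle(S-N)v,v\rangle=0$,
\[
\sqrt\sigma\,\partial_{x_i}N=\frac{2\kappa}H\big\langle(S-N)v,(z_i-\bar z_i)v\big\rangle+O(\sqrt N)=O(D\varsigma+\sqrt N).
\]
Since $|\bar z|\le C\sqrt N$, we get $\sqrt\sigma\,|\bar z\cdot\nabla_xN|\le C(N+D^2+N\varsigma^2)$. Multiply \eqref{DI} by $\alpha N^{\alpha-1}$ and use \eqref{DIV}. Moving $N^\alpha$ inside the divergence costs at most $C\alpha^2N^{\alpha-1}(N+D^2+N\varsigma^2)$. For a small fixed $\alpha\in(0,1)$ this is absorbed, and we obtain
\begin{equation}\label{DIVI}
\partial_sN^\alpha+\alpha\mu a\sqrt\sigma\,\dv_x(N^\alpha\bar z)\ge c_2N^\alpha-C\qquad\text{for }x\in B_{r_0},\ \sigma'\le\sigma\le\sigma_0 .
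\end{equation}

\step{II} Averaging over the centre.

Let $\delta=(1-\vartheta)/2$ and $\sigma_1=\varepsilon_r\sigma_0$. For $\sigma\le\sigma_1$, put
\[
\varrho(s)=\frac r4\Big(1+(\sigma/\sigma_1)^\delta\Big),\qquad F(s)=\int_{B_{\varrho(s)}}N^\alpha dx .
\]
By \eqref{GR}, $\alpha\mu a\sqrt\sigma|\bar z|\le C(\sigma/\sigma_0)^\delta\le\varrho'(s)$ if $\varepsilon_r$ is small. The motion of the boundary thus dominates the flux in \eqref{DIVI}, and $F'\ge c_2F-Cr^n$. Put $N_j(x)=N(x,e^{-j}\sigma_1)$. Since $N_0\le R^2/\sigma_1=C_r\lambda$, integration gives
\begin{equation}\label{AVG}
\frac1{|B_{r/4}|}\int_{B_{r/4}}N_j^\alpha\,dx\le C+Ce^{-c_2j}(R^2/\sigma_1)^\alpha\qquad\text{if }e^{-j}\sigma_1\ge\sigma' .
\end{equation}
Nothing so far depends on the value of $\sigma'$. Let $j_*$ be the least positive integer such that $e^{-c_2j_*}(R^2/\sigma_1)^\alpha\le1$, and choose $\sigma'=e^{-j_*}\sigma_1$. Then $j_*\le C_r(1+\log\lambda)$. By \eqref{F1}, \eqref{F3} and \eqref{GR},
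\[
-\log H(x,\sigma')\le C_r\lambda+3e\sum_{0\le j<j_*}N_j(x).
\]
By \eqref{AVG}, the average of $(\sum N_j)^\alpha\le\sum N_j^\alpha$ over $B_{r/4}$ is at most $Cj_*+C_r\lambda^\alpha\le C_r\lambda^\alpha$. The average of $N_{j_*}^\alpha$ is at most $C$. Chebyshev's inequality gives a set $X\subset B_{r/4}$ with $|X|\ge\frac12|B_{r/4}|$ on which
\[
N(x,\sigma')\le C,\qquad H(x,\sigma')\ge e^{-C_r\lambda}.
\]

\step{III} From bounded frequency to positive density.

For $x\in X$ and $\sigma=\sigma'$, we have $\|v\|_1\le C\|v\|$. So a fixed ball $B_\rho$ carries half of $\|v\|^2$, and $\|v\|_{L^4}\le C\|v\|$. By H\"older's inequality, the set $\{z\in B_\rho:|v|\ge c\|v\|\}$ has measure at least $c$, for some $c>0$.

Hence $G=\{y:|w(y,\sigma')|\ge e^{-C_r\lambda}\}$, with a larger $C_r$, fills a fixed fraction of $B_{\rho\sqrt{\sigma'}}(x)$ for each $x\in X$. These balls lie in $B_r$ if $\varepsilon_r$ was chosen small enough. Integrating over $x\in X$ and using Fubini's theorem, we obtain $|G\cap B_r|\ge c|X|\ge c_0|B_r|$.
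\end{proof}

\section{Measurable Sets in Dimension One}\label{S5}

Here $J$ may have any size. We treat space and time together.

\begin{Pro}\label{P-C}
Let $n=1$. There is $c_0>0$ such that, for every interval $B\subset\Omega$ with $|B|\le1$, there is $C_B$ with the following property. If $w$ is $\lambda$-normalized at every point of an interval $I$ with $|I|\ge1/\lambda$, then
\[
\big|\{(x,t)\in B\times I:\ |w(x,t)|\ge e^{-C_B\lambda}\}\big|\ge c_0|B|\,|I| .
\]
\end{Pro}

For $0<h\le1$, we use the variables $Y=(Y_1,Y_2)=(x/h,t/h^2)$, up to translations. In this section $B_r(Y)$ is a Euclidean disc. We have
\begin{equation}\label{RES}
|\partial_2w+(I+J)\partial_1^2w|\le Lh|\partial_1w|+h^2V|w|,\qquad|J(Y)-J(Y')|\le2Lh(1+|Y-Y'|),
\end{equation}
and $h^2V$ has norm $O(h)$ in $L^2(dY_1)$ for fixed $Y_2$. The local form of the energy estimates gives
\begin{equation}\label{INT}
\big\||\partial_2w|+|\partial_1^2w|+|\partial_1w|\big\|_{L^2(B_{1/2}(Y))}\le C\|w\|_{L^2(B_1(Y))}.
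\end{equation}
In one space dimension, this also bounds a H\"older norm of $w$ on $B_{1/4}(Y)$.

\begin{Lem}\label{L-ABP}
Let $0\le\Lambda\le1/h$, and let $\nu\in\R^2$ be a unit vector with $\nu_2\ge-\frac12$. Suppose that $w$ satisfies \eqref{RES} in $B_{\Lambda+1}(0)$, that $|w(0)|=1$, and that $|w(Y)|\le\exp(|Y+\Lambda\nu|-\Lambda)$ in this disc. Then
\[
\big|\{Y\in B_{\Lambda+1}(0):\ |w(Y)|\ge e^{-\Lambda-1}\}\big|\ge c\,(\Lambda+1)^2 .
\]
\end{Lem}

The proof of this lemma is given at the end of the section.

\begin{proof}[Proof of Proposition \ref{P-C}]
By Proposition \ref{P-A} and the embedding $H^1\subset L^\infty$, there is $\ell=C_B\lambda\ge48\lambda$ such that, at every $t\in I$, the following holds: $|w|\le e^{\ell/48}$ on $B$, and every subinterval of $B$ of length $|B|/48$ contains a point where $|w|\ge e^{-\ell/48}$.

Take $h=|B|/\ell$. If $I'\subset I$ is an interval of length $|B|^2/\ell$, then $B\times I'$ becomes a square $Q$ of side $\ell\le1/h$. Disjoint rectangles of this kind fill at least half of $B\times I$. It therefore suffices to show that $G=\{Y\in Q:|w|\ge e^{-\ell}\}$ has area at least $c\ell^2$.

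Let $Q'$ be the concentric square of side $\ell/2$, and put
\[
\Gamma(\xi):=\max_{Y\in\bar Q}\big(\log|w(Y)|-|Y-\xi|\big),\qquad\xi\in Q'.
\]
This function is $1$-Lipschitz, and $-\ell/24\le\Gamma\le\ell/48$. Hence the average of $\partial_2\Gamma$ over $Q'$ is at least $-\frac18$. As $\partial_2\Gamma\le1$, the set of points where $\Gamma$ is differentiable and $\partial_2\Gamma\ge-\frac12$ fills at least a quarter of $Q'$.

Let $\xi$ be such a point, and write a maximizer as $Y^*=\xi+\Lambda\nu$ with $|\nu|=1$ and $\Lambda\ge0$. Then $\Lambda\le\ell/16$ and $|w(Y^*)|\ge e^{-\ell/24}$. If $\Lambda>0$, then $\nu=\nabla\Gamma(\xi)$; if $\Lambda=0$, take $\nu=(0,1)$. Lemma \ref{L-ABP} applies to $w(Y^*+\cdot)/|w(Y^*)|$. It shows that $G$ fills a fixed fraction of $B_{2\Lambda+1}(\xi)\subset Q$.

So the Hardy-Littlewood maximal function of $\mathbf 1_G$ is at least $c$ on a quarter of $Q'$. The weak $(1,1)$ inequality gives $|G|\ge c\ell^2$.
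\end{proof}

\begin{proof}[Proof of Lemma \ref{L-ABP}]
Since $|w|\le e^{|Y|}$, the H\"older bound shows that $|w|\ge\frac12$ on a disc $B_c(0)$. This proves the lemma for bounded $\Lambda$. We now assume that $\Lambda$ is large.

\step{I} Tilted measures.

Let $\delta=1/100$. For $|\xi|\le\delta\Lambda/16$, put
\[
\Phi_\xi(Y)=\nu\cdot Y+|Y-\xi|^2/\Lambda,\qquad U_\xi=Z_\xi^{-1}e^{-\Phi_\xi}w,
\]
where $Z_\xi>0$ makes $|U_\xi|^2$ a probability density on $B_{\delta\Lambda}(0)$. Let $\bar Y(\xi)$ be its mean and $\Cov(\xi)$ its covariance matrix. The lower bound near $0$ gives $Z_\xi\ge ce^{-|\xi|^2/\Lambda}$. Since $|Y+\Lambda\nu|-\Lambda\le\nu\cdot Y+|Y|^2/(2\Lambda)$, we have
\[
|U_\xi(Y)|^2\le C\exp\big((4\,Y\cdot\xi-|Y|^2)/\Lambda\big).
\]
For $|Y|\ge\delta\Lambda/2$ this is at most $Ce^{-\delta^2\Lambda/8}$. Hence $|\bar Y|\le3\delta\Lambda/4$.

Differentiation gives $D_\xi\bar Y=\frac4\Lambda\Cov$. This matrix is positive definite, so $\bar Y$ is injective. By the divergence theorem, the average of $\dv\bar Y$ over $|\xi|\le\delta\Lambda/16$ is at most $32$. Thus $\operatorname{tr}\Cov\le16\Lambda$ on a set $\Xi$ that fills at least half of this disc. For $\xi\in\Xi$, the disc $B'=B_{6\sqrt\Lambda}(\bar Y(\xi))$ has probability at least $\frac12$.

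\step{II} Non-concentration.

We claim that, for $\xi\in\Xi$ and every measurable $F\subset B'$,
\begin{equation}\label{NC}
\int_F|U_\xi|^2\,dY\le C\,(|F|/\Lambda)^{1/2}.
\end{equation}
Let $\nu'=\nabla\Phi_\xi(\bar Y)$. We have $|\nu'-\nu|\le2\delta$ and $\nu_2+\nu_1^2=1+\nu_2-\nu_2^2\ge\frac14$. Hence $\nu_2'+\nu_1'^2\ge\frac18$. Put
\[
\mathcal P=\partial_2+\nu_2'+(I+J(\bar Y))(\partial_1+\nu_1')^2 .
\]
Let $f=\psi U_\xi$, where $\psi$ is a cutoff at scale $\sqrt\Lambda$ that equals $1$ on $B'$ and is supported in $B''=B_{7\sqrt\Lambda}(\bar Y)$. Since $\nabla\Phi_\xi$ is bounded, summing \eqref{INT} over unit discs bounds $U_\xi$, $\partial_1U_\xi$ and $\partial_1^2U_\xi$ in $L^2(B'')$. On $B''$, the quantities $\nabla\Phi_\xi-\nu'$, $\partial_1^2\Phi_\xi$, $J-J(\bar Y)$, $h$ and the derivatives of $\psi$ are all $O(\Lambda^{-1/2})$, because $h\le1/\Lambda$. Therefore \eqref{RES} gives
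\[
\|f\|_{L^2}\le1,\qquad\|\mathcal Pf\|_{L^2}\le C\Lambda^{-1/2}.
\]

Diagonalize $J(\bar Y)$ unitarily. For an eigenvalue $i\beta$, the symbol of $\mathcal P$ is
\[
\mathfrak p(\zeta)=i\zeta_2+\nu_2'+(1+i\beta)(i\zeta_1+\nu_1')^2 .
\]
We have $\operatorname{Re}\mathfrak p=k^2-(\zeta_1+\beta\nu_1')^2$, where $k^2=\nu_2'+(1+\beta^2)\nu_1'^2\ge\frac18$. Moreover, $\operatorname{Im}\mathfrak p-\beta\operatorname{Re}\mathfrak p$ is the sum of $\zeta_2$ and an affine function of $\zeta_1$ with bounded coefficients. So in each of the half-planes $\pm(\zeta_1+\beta\nu_1')>0$, the symbol has exactly one zero $\zeta^\pm$, and $|\mathfrak p(\zeta)|\ge c|\zeta-\zeta^\pm|$ there.

Splitting the Fourier transform accordingly, we write $f$ as a sum of at most six terms $e^{i\zeta^j\cdot Y}f_j$, with $\|f_j\|_{L^2}\le1$ and $\|\nabla f_j\|_{L^2}\le C\Lambda^{-1/2}$. Ladyzhenskaya's inequality gives $\|f\|_{L^4}^2\le C\Lambda^{-1/2}$, and \eqref{NC} follows.

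\step{III} The area formula.

Let $\xi\in\Xi$. By \eqref{NC}, the intersection of $B'$ with any strip of width $c\sqrt\Lambda$ has probability at most $\frac14$. Hence $\Cov(\xi)\ge c\Lambda I$ and $\det D_\xi\bar Y\ge c$. As $\bar Y$ is injective, $|\bar Y(\Xi)|\ge c\Lambda^2$.

For small $c$, the set $\{Y\in B':|U_\xi|\ge c\Lambda^{-1/2}\}$ has probability at least $\frac14$. By \eqref{NC}, its area is at least $c\Lambda$. On this set,
\[
|w|=Z_\xi e^{\Phi_\xi}|U_\xi|\ge c\Lambda^{-1/2}e^{-2\delta\Lambda}\ge e^{-\Lambda}.
\]
Thus $\{|w|\ge e^{-\Lambda}\}$ fills a fixed fraction of $B_{6\sqrt\Lambda}(Y)$ for every $Y\in\bar Y(\Xi)$. Integrating over these $Y$ completes the proof.
\end{proof}

\section{Observability, Controllability and the Bang-Bang Property}\label{S6}

\subsection{Observability}
The passage from the propositions above to \eqref{OBS} follows the iteration of \cite{PW,AEWZ}.

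\begin{proof}[Proof of Theorem \ref{T-O}]
\textbf{Step I:} Choice of a ball and a set of times.

In case (E1), $B$ and $\Theta$ are given, and we put $c_0=1$. In case (E3$'$), we shrink $E$ so that $E\subset B_{r_*}(x_*)\times I_*$ and $B_{2r_*}(x_*)\times I_*\subset O$, where $I_*$ is an open interval. In the other cases let $I_*=(t_1,t_2)$.

In cases (E2) and (E3$'$), let $c_0$ be given by Proposition \ref{P-C} or \ref{P-B}. Apply the Lebesgue density theorem to the slices $E_t$, using small balls with rational centres and radii. There are countably many such balls. So we find one ball $B$ to which the proposition applies, and a set $\Theta\subset I_*$ of positive measure, with
\[
|B\setminus E_t|\le\tfrac{c_0}4|B|\qquad\text{for }t\in\Theta .
\]

In all three cases there is $C_2\ge2$ with the following property. Let $I\subset I_*$ be an interval with $|I|\ge1/\lambda$ and $|I\setminus\Theta|\le\frac{c_0}4|I|$, and let $w$ be $\lambda$-normalized at every point of $I$. Then
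\begin{equation}\label{LB}
\int_E|w|\,dx\,dt\ge e^{-C_2\lambda}.
\end{equation}
In case (E1), this follows from Proposition \ref{P-A} and $\|w\|_{L^2(B)}\le\|w\|_{L^1(B)}^{1/3}\|w\|_{L^4(B)}^{2/3}$. In the other cases, the set $\{|w|\ge e^{-C_B\lambda}\}$ meets $E\cap(B\times I)$ in measure at least $\frac{c_0}2|B||I|$.

\step{II} Iteration.

Put $\theta=1/C_2$, and fix $\varrho\in(1-\theta,1)$ and a density point $t_*\in I_*$ of $\Theta$. Let
\[
s_j=t_*-\varepsilon\varrho^j,\qquad\tau_j=(s_{j+1}-s_j)/3,\qquad I_j=[s_j,s_j+\tau_j].
\]
For small $\varepsilon\in(0,1)$, every $I_j$ lies in $I_*$ and satisfies $|I_j\setminus\Theta|\le\frac{c_0}4|I_j|$.

Let $y_j=\|w(s_j)\|_{L^2(\Omega)}$. We may assume $w(t_1)\ne0$, so that all $y_j>0$ by \eqref{EN}. By \eqref{EN} again, $M_j=C\tau_j^{-1/2}y_{j+1}$ bounds $\|w\|_{H^1(\Omega)}$ on $[s_j,s_j+2\tau_j]$, and $\|w\|_{L^2(\Omega)}\ge y_j/C$ on $I_j$. Thus $w/M_j$ is $\lambda$-normalized on $I_j$, with $\lambda=\tau_j^{-1}+\log(CM_j/y_j)$. Now \eqref{LB} gives
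\[
y_j\le e^{C/\tau_j}\Big(\int_E|w|\Big)^\theta y_{j+1}^{1-\theta}.
\]
The sequence $y_j$ is bounded, and $\sum_j(1-\theta)^j/\tau_j<\infty$. Iteration yields $y_0\le C\int_E|w|$, and \eqref{EN} completes the proof.
\end{proof}

\subsection{Local Exact Controllability}

\begin{proof}[Proof of Theorem \ref{T-C}]
In case (E3), we shrink $E$ so that it lies in an open set $O$ on which $\gamma|m|$ is bounded by a constant smaller than $1/(2n)$. Write $\M=\M(t_1,t_2)$ and $\mathcal B=\{\zeta\in\M:\|\zeta\|_\M\le\varepsilon\}$.

\step{I} Linearization at the midpoint.

Let $f(m)=(1+|m|^2)m$. For $\zeta\in\mathcal B$, put $\bar m=m+\zeta/2$, $G_\zeta=\int_0^1f'(m+s\zeta)\,ds$, and
\[
\mathcal L_\zeta z:=z_t-A(\bar m)\Delta z-\gamma\,z\times(\Delta\bar m+u)+G_\zeta z .
\]
For $\zeta=z$ we have $(m+z)\times\Delta(m+z)-m\times\Delta m=\bar m\times\Delta z+z\times\Delta\bar m$. Hence, if $\mathcal L_zz=F$, then $m+z$ solves \eqref{LLB} with the field $u+h$, where $h=A(m+z)^{-1}F$. Note that $|h|\le|F|$.

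The zero-order coefficients of $\mathcal L_0$ lie in $L^q(t_1,t_2;L^{\bar p})$. By \eqref{EMB}, they can be absorbed on short time intervals, so Lemma \ref{L-MR} also holds for $\mathcal L_0$. The operator $\mathcal L_\zeta-\mathcal L_0$ has norm $O(\varepsilon)$ from $\M$ to $L^q(t_1,t_2;L^{\bar p})$. For small $\varepsilon$, the problem $\mathcal L_\zeta z=F$, $z(t_1)=z_0$ therefore has a unique solution, and
\begin{equation}\label{LIN}
\|z\|_\M\le C\big(\|z_0\|_{\mathcal Y}+\|F\|_{L^\infty}\big)\qquad\text{uniformly in }\zeta\in\mathcal B .
\end{equation}

\step{II} Null controllability of the linear system.

In the adjoint of $\mathcal L_\zeta$, the two terms containing $\Delta\bar m$ cancel. The adjoint system is
\[
w_t+\Delta w+\gamma\,\Delta w\times\bar m+2\gamma\sum_i\partial_iw\times\partial_i\bar m+\gamma\,u\times w-G_\zeta^Tw=0,\qquad\partial w/\partial\eta=0 .
\]
For $w(t_2)\in H^1(\Omega)$, the Galerkin method and the energy estimates give a solution in the class of \eqref{ADJ}. By \eqref{EMB}, conditions \eqref{COEF} and \eqref{ADJ} hold with $J\xi=\gamma\,\xi\times\bar m$ and with $L$ independent of $\zeta\in\mathcal B$. In case (E3), condition (E3$'$) holds for small $\varepsilon$.

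By Theorem \ref{T-O}, $w|_E\mapsto-(z_0,w(t_1))_{L^2(\Omega)}$ is a well-defined functional on a subspace of $L^1(E)$, of norm at most $C\|z_0\|_{L^2(\Omega)}$. By the Hahn-Banach theorem, it is represented by a function $F$ with
\begin{equation}\label{CB}
|F|\le C\|z_0\|_{L^2(\Omega)}\mathbf 1_E .
\end{equation}
The corresponding solution satisfies $(z(t_2),w(t_2))=(z_0,w(t_1))+\int_EF\cdot w=0$ for all $w(t_2)$. Hence $z(t_2)=0$.

\step{III} Fixed point.

Let $\Psi(\zeta)$ be the set of $z\in\M$ such that $z(t_1)=z_0$, $z(t_2)=0$ and $F=\mathcal L_\zeta z$ satisfies \eqref{CB}. This set is nonempty and convex. By \eqref{LIN}, it lies in $\mathcal B$ if $\|z_0\|_{\mathcal Y}$ is small. In the weak topology, $\mathcal B$ is compact and metrizable. Weakly convergent sequences in $\M$ converge uniformly by \eqref{EMB}, so $\Psi$ has a closed graph. The Kakutani-Fan-Glicksberg theorem gives $z\in\Psi(z)$. Then $\widehat m=m+z$ has the required properties.
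\end{proof}

\subsection{Bang-Bang Property}
We conclude with the classical time-shift argument \cite{F,W}.

\begin{proof}[Proof of Theorem \ref{T-BB}]
Suppose that one of the assertions fails. Then there are $\varepsilon>0$, $t_1\in(0,\widetilde T)$ and a set $E\subset\omega\times(t_1,\widetilde T)$ of positive measure such that
\[
\widetilde u+h\in\Uad\qquad\text{whenever }|h|\le\varepsilon\mathbf 1_E .
\]
If (i) fails, we take $E=B\times\Theta$, where $\Theta$ is a set of times on which the relevant norm stays away from $K$. If (ii) or (iii) fails, we take $E$ inside $\{|\widetilde u|\le K-\varepsilon\}$, and in case (iii) also inside $\{\gamma|\widetilde m|<1/(2n)\}$. So one of (E1), (E2), (E3) holds for $\widetilde m$ on $(t_1,\widetilde T)$.

The function $z_0=\widetilde m(t_1-\tau)-\widetilde m(t_1)$ tends to $0$ in $\mathcal Y$ as $\tau\to0^+$. For small $\tau>0$, Theorem \ref{T-C} gives $h$ with $|h|\le\varepsilon\mathbf 1_E$ and a solution $\widehat m$ with field $\widetilde u+h$, such that $\widehat m(t_1)=\widetilde m(t_1-\tau)$ and $\widehat m(\widetilde T)=\widetilde m(\widetilde T)$. Define
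\[
(u,m)(t)=
\begin{cases}
(\widetilde u,\widetilde m)(t),&0\le t\le t_1-\tau,\\
(\widetilde u+h,\widehat m)(t+\tau),&t_1-\tau<t\le\widetilde T-\tau .
\end{cases}
\]
Then $u\in\Uad$, $m$ is a regular solution with $m(0)=m_0$, and $m(\widetilde T-\tau)=\widetilde m(\widetilde T)\in\mathcal T$. This contradicts the minimality of $\widetilde T$.
\end{proof}

\section{Conclusion and Future Works}

A time optimal field with a regular state leaves no slack under an $L^p$ constraint on a region with interior, or under a pointwise constraint on a wire. In two and three dimensions, the pointwise constraint is active almost everywhere on the set where $\gamma|m|$ is less than $1/4$ and $1/6$, respectively. Elsewhere we have shown only that, at almost every time, the field comes arbitrarily close to its bound in every ball of $\omega$.

The threshold is used only in Lemma \ref{L-U}, and we do not claim that it is optimal. Whether the pointwise property holds for large magnetization when $n\ge2$ remains open. So does a description of the set of minimizers, since the usual convexity proof of uniqueness does not apply to \eqref{LLB}.

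\section{Appendix}

\begin{proof}[Proof of Proposition \ref{P-EX}]
Let $u\in\Uad$. Lemma \ref{L-MR} and the contraction principle give a local solution in $\M$. It can be continued as long as its $\M$ norm stays bounded (see \cite[Chapter 5]{PrS}). We bound this norm uniformly in $u$ on any bounded time interval.

Put $b=\gamma M_0$ and $\nu=1+b^2$. By Remark \ref{R-MP}, $|A(m)-\nu I|\le b\sqrt\nu$. The solution of the Neumann problem $z_t-\nu\Delta z=F$, $z(0)=0$, satisfies
\begin{equation}\label{MRQ}
\|\nu\Delta z\|_{L^r(0,T;L^2)}\le\sqrt{r/2}\,\|F\|_{L^r(0,T;L^2)},\qquad2<r<\infty .
\end{equation}
Indeed, in the Neumann eigenbasis, the nonzero coefficients of $-\nu\Delta z$ are $k_j*F_j$, where each $k_j$ is an exponential probability density on $(0,\infty)$. We have $|k_j*F_j|^2\le k_j*|F_j|^2$. The adjoint of each of these convolutions is dominated by the one-sided maximal operator, whose norm on $L^{(r/2)'}$ is $r/2$. Summation over $j$ and duality give \eqref{MRQ}.

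Under our assumptions there is $r\in(2,6]$ with
\[
\sqrt{r/2}\;\frac b{\sqrt{1+b^2}}<1\qquad\text{and}\qquad2-\frac2r>\frac n2 .
\]
We take $r$ slightly larger than $2$ if $n\le2$, and slightly larger than $4$ if $n=3$. Apply \eqref{MRQ} to $z=m-m_0$ and absorb the term $(A(m)-\nu I)\Delta z$. This bounds $m$ in $W^{1,r}(0,T;L^2)\cap L^r(0,T;H^2)$, and hence in a H\"older space. The coefficients $A(m)$ then range over a relatively compact set of continuous functions, on which the inverse in Lemma \ref{L-MR} is uniformly bounded. So the solutions are global and uniformly bounded in $\M(0,T)$.

Take a minimizing sequence, and extend its fields by zero to a common time interval. Along a subsequence, the times converge, the fields converge weakly$^*$ in $L^\infty$, and the states converge weakly in $\M$ and uniformly. The limit solves \eqref{LLB} and, as $\mathcal T$ is closed, is a minimizer.

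Finally, let $u=0$. The argument of Remark \ref{R-MP} gives $|m|\le M_0e^{-t}$. Lemma \ref{L-MR}, applied to $(t-j)m$ on $(j,j+1)$, shows that $m(j+1)\to0$ in $\mathcal Y$ as $j\to\infty$. The zero solution satisfies (E2) or (E3) with $E=\omega\times(0,1)$. For large $j$, Theorem \ref{T-C} therefore steers $m(j+1)$ exactly to $0$ with a field in $\Uad$.
\end{proof}

\end{document}
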